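# α Belief Propagation Is Bayes-Optimal in Large MIMO Systems When α Is the Multiuser Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** α belief propagation (α-BP) is a one-parameter generalization of belief propagation (BP). It has been observed to outperform BP on the fully connected graph of multi-input multi-output (MIMO) detection, but neither the reason nor the right value of α was known. We determine this value for large Gaussian channels with binary inputs: it is the multiuser efficiency $\eta\in(0,1)$ of the optimal detector. At every load, and at every noise level off the phase transition, the posterior marginals asymptotically solve the α-BP equations with $\alpha=\eta$. Every fixed point with another α has root-mean-square error at least of order $|\alpha-\eta|$, so BP is never exact. We then give a self-tuned schedule under which α-BP converges geometrically from uniform messages. For loads up to $4/3$ and every noise level, its limit has asymptotically exact marginals and the smallest possible symbol error rate.

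## I. Introduction

MIMO detection is inference in a pairwise Markov random field on a complete graph. BP performs poorly on this graph [4]. Liu, Vu, Li and Rasmussen [1] derived α-BP from a localized α-divergence, in the line of fractional BP [2] and power expectation propagation [3]. In their experiments, values $\alpha<1$ lowered the symbol error rate considerably. When α was annealed, its final value mattered most. This leaves three questions. Which α is right? How close to optimal is the result? Can the iteration be made to converge?

The limits of detection in large systems are known. Tanaka [5] and Guo and Verdú [6] expressed them through the multiuser efficiency, and the formula was proved in [7], [8]. Approximate message passing (AMP), which comes from the *bipartite* graph of symbols and observations, attains these limits when its scalar recursion has one fixed point [9]–[11]. The associated Thouless–Anderson–Palmer (TAP) equations have a different reaction term from that of independent couplings [12]. Their free energy is analyzed rigorously in [13]. These works do not treat α-BP.

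Convergence conditions for pairwise graphs [1], [14] use the absolute values of the couplings, and fail on a large MIMO channel by a factor of order $\sqrt N$. On dense random instances, convergence at fixed dimension has been proved for Gaussian symbols [15] and for $\mathbb Z_2$-synchronization with a strong signal [16].

We answer the three questions as follows.

a. The multiuser efficiency $\eta$ is the only value of α consistent with the true marginals. BP stays a constant distance from them, whether or not it converges (Theorem 1).

b. With a feedback rule for α and a one-step lag in one factor, α-BP converges to an exact fixed point at a rate independent of $N$ (Theorem 2).

c. This fixed point is Bayes-optimal at every noise level for loads up to $4/3$, which includes square systems (Corollary 1).

## II. Preliminary

### A. Graphical Model and α-BP

Fix a load $\beta>0$ and a noise level $\sigma>0$, and let $M=N/\beta+O(1)$. We observe $H$ and
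$$y=Hx+\sigma e .$$
Here $x$ is uniform on $\{-1,1\}^N$, $H\in\mathbb R^{M\times N}$ has i.i.d. $\mathsf N(0,1/M)$ entries, and $e\sim\mathsf N(0,I)$. The three are independent.

Put $S=H^TH$. The posterior has potentials $\phi_s=e^{\theta_sx_s}$ and $\phi_{st}=e^{\theta_{st}x_sx_t}$, where
$$\theta_s=(H^Ty)_s/\sigma^2,\qquad \theta_{st}=-S_{st}/\sigma^2\quad(s\ne t).$$
Write $\theta=(\theta_s)$, let $J=(\theta_{st})$ with zero diagonal, and let $\mu^{\rm post}=\mathbb E[x\mid y,H]$.

Represent the messages as $m_{ts}\propto e^{z_{ts}x_s}$ and the singleton factors as $\tilde\phi_t\propto e^{z_tx_t}$. With $\psi(a,h)=\operatorname{atanh}(\tanh a\tanh h)$, the α-BP rule of [1] is
$$
\begin{aligned}
z_{ts}^{\rm new}&=(1-\alpha)z_{ts}+\psi\Big(\alpha\theta_{ts},\ z_t+(1-\alpha)z_{st}+\sum_{i\ne s,t}z_{it}\Big),\\
z_t^{\rm new}&=(1-\alpha)z_t+\alpha\theta_t .
\end{aligned}\tag{1}
$$
BP is the case $\alpha=1$. The beliefs are described by
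$$h_t=z_t+\sum_{i\neq t}z_{it},\qquad \mu_t=\tanh h_t,\qquad D_t=1-\mu_t^2,\qquad v=\frac1M\sum_tD_t .$$
We regard $D$ both as a vector and as a diagonal matrix.

We have $|\psi(a,h)|\le|a|$. For $|a|\le1$, Taylor's formula gives
$$\psi(a,h-w)=a\tanh h-aw(1-\tanh^2h)+aw^2\omega_1+a^3\omega_2,\tag{2}$$
where the functions $\omega_i(a,h,w)$ and their first derivatives are bounded.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and "w.h.p." means with probability tending to one as $N\to\infty$. Limits of random quantities, including $o(\cdot)$ terms, are in probability. Constants $c,C$ depend only on $\beta,\sigma$ unless stated otherwise.

**Lemma 1.** *Let $\Gamma_{st}=S_{st}^2\mathbf 1_{s\ne t}-1/M$. Then $\|\Gamma\|=o(1)$, and w.h.p.*
$$\|S\|\le C,\quad \|y\|\le C\sqrt N,\quad \max_{s,t}|S_{st}-\mathbf 1_{s=t}|\le N^{-1/3},\quad \max_s\sum_{t\ne s}S_{st}^4\le C/N .$$

Lemmas 1, 2 and 4 are proved in the Appendix.

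### B. Multiuser Efficiency

Let $\mathsf h=\gamma\mathsf x+\sqrt\gamma\,\mathsf n$, where $\mathsf x$ is a uniform sign and $\mathsf n$ is standard normal. Under $\mathbb E_\gamma$ we write $\mu=\tanh\mathsf h=\mathbb E[\mathsf x\mid\mathsf h]$ and $D=1-\mu^2$. Put $\chi(\gamma)=\mathbb E_\gamma D$. The stationary points of Tanaka's potential
$$i(\gamma)=\beta\int_0^\gamma\chi+\sigma^2\gamma-\log\gamma$$
are the solutions of
$$\gamma=1/(\sigma^2+\beta\chi(\gamma)).\tag{3}$$

Call $(\beta,\sigma)$ *regular* if $i$ has a unique minimizer $\gamma^\circ$. Since $\min i$ is concave in $\sigma^2$, this excludes at most countably many $\sigma$ for each $\beta$. The *multiuser efficiency* is
$$\eta=\sigma^2\gamma^\circ\in(0,1).$$

We use the following result [8, Theorem 2]. If $(\beta,\sigma)$ is regular and $x'$ is drawn from the posterior, then
$$|x^Tx'|/N\to1-\chi(\gamma^\circ).\tag{4}$$
Multiplying the noise variance by $1+O(1/N)$ changes the model by $o(1)$ in total variation. So (4) holds in our normalization, and also after deleting a bounded number of rows or columns.

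The cavity method [22] turns (4) into the TAP equations.

**Lemma 2.** *Let $(\beta,\sigma)$ be regular. Put*
$$\kappa=\frac{1-\eta}{\sigma^2}=\frac{\eta\beta\chi(\gamma^\circ)}{\sigma^4},\qquad h^\circ=\theta+J\mu^{\rm post}-\kappa\mu^{\rm post}.$$
*Then $\|\mu^{\rm post}\|^2/N\to1-\chi(\gamma^\circ)$ and $\|\mu^{\rm post}-\tanh h^\circ\|=o(\sqrt N)$.*

## III. The Choice of α

This section concerns rule (1) as analyzed in [1]: α is constant, the updates are synchronous, and $z_t=\theta_t$.

**Theorem 1.** *Let $(\beta,\sigma)$ be regular.*

*(a) There are messages $z$ with $\|\mu-\mu^{\rm post}\|=o(\sqrt N)$ such that one update with $\alpha=\eta$ changes both $z$ and $h$ by $o(\sqrt N)$.*

*(b) For each compact $I\subset\mathbb R\setminus\{0\}$ there is $c_I>0$ such that, uniformly over $\alpha\in I$ and over all fixed points of (1),*
$$\|\mu-\mu^{\rm post}\|/\sqrt N\ \ge\ c_I|\alpha-\eta|-o(1).$$
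*If $I\subset(0,2)$, the iterates from uniform messages satisfy the same lower bound for $\max_{n\le j\le n+2}\|\mu^j-\mu^{\rm post}\|/\sqrt N$, uniformly in $n$.*

*Proof.* Let $\mu^\circ=\tanh h^\circ$, let $D^\circ$ be the corresponding variances, and put $v^\circ=\beta\chi(\gamma^\circ)$. By Lemmas 1 and 2, we have $M^{-1}\sum_t D^\circ_t\to v^\circ$ and
$$\theta+J\mu^\circ-h^\circ=\eta\sigma^{-4}v^\circ\mu^\circ+o(\sqrt N).\tag{5}$$
We also use
$$\sum_{t\ne s}\theta_{ts}^2D_t=\sigma^{-4}\big(v+(\Gamma D)_s\big),\qquad \sum_{t\ne s}|\theta_{ts}|^3\le CN^{-1/3}.\tag{6}$$
Here $\|\Gamma D\|=o(\sqrt N)$ uniformly over $D\in[0,1]^N$.

(a) Take $z_{ts}=\theta_{ts}\mu_t^\circ-\eta\theta_{ts}^2D_t^\circ\mu_s^\circ$. By (5) and (6), $h=h^\circ+o(\sqrt N)$. The second argument of $\psi$ in (1) is $h_t-\alpha z_{st}$, so (2) gives
$$z_{ts}^{\rm new}-z_{ts}=\eta\theta_{ts}(\mu_t-\mu^\circ_t)-\eta^2\theta_{ts}^2(D_t-D_t^\circ)\mu_s^\circ+O(|\theta_{ts}|^3).$$
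By Lemma 1, this array and its vector of sums over $t$ both have norm $o(\sqrt N)$.

(b) Constants may now depend on $I$. Treat a fixed point as a constant sequence of iterates. In both cases, $|\psi(a,\cdot)|\le|a|$ gives $|z^j_{ts}|\le C|\theta_{ts}|$. Then (2) gives
$$z_{ts}^j=\theta_{ts}u_t^j+O(\theta_{ts}^2),\qquad u^{j+1}=(1-\alpha)u^j+\alpha\mu^j,\qquad |u_t^j|\le C.\tag{7}$$
Here $u=\mu$ at a fixed point, and $u^0=0$ otherwise. Inserting (7) into (2) and summing over $t$, we get
$$h^{j+1}-h^j=\alpha\big[\theta+J\mu^j-h^j-\alpha\sigma^{-4}v_ju^j\big]+o(\sqrt N).\tag{8}$$
The error is uniform in α, $j$ and the sequence.

Let $\delta=\max_{n\le j\le n+2}\|\mu^j-\mu^\circ\|/\sqrt N$. We may assume that $\delta$ is below a small constant. We have $\|h^\circ\|\le C\sqrt N$ and $\|\mu^\circ\|\ge c\sqrt N$. Hence, for a large constant $K$, the set
$$\mathcal S=\{s:\ |h_s^\circ|\le K,\ \ |h_s^j|\le K+1\text{ for }n\le j\le n+2\}$$
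satisfies $\|\mu^\circ_{\mathcal S}\|\ge c\sqrt N$. Indeed, the two conditions remove at most $CN/K^2$ and $C_K\delta^2N$ coordinates.

On $\mathcal S$ we have $|h^j_s-h_s^\circ|\le C|\mu_s^j-\mu^\circ_s|$. Comparing (8) with (5) therefore gives
$$\|(\alpha u^j-\eta\mu^\circ)_{\mathcal S}\|\le(C\delta+o(1))\sqrt N,\qquad j=n,n+1 .$$
By (7), $\alpha u^{n+1}-(1-\alpha)\alpha u^n=\alpha^2\mu^n$. It follows that
$$|\alpha|\,|\alpha-\eta|\,\|\mu^\circ_{\mathcal S}\|\le(C\delta+o(1))\sqrt N,$$
which is the claim. ∎

**Remark 1.** Equations (5) and (8) show what α does on this graph. BP subtracts the reaction term $\sigma^{-4}v\mu$, which would be right for independent couplings. The correlations in $H^TH$ reduce the true reaction term by the factor $\eta$. α-BP reduces it by the factor α.

## IV. Self-Tuned α Belief Propagation

### A. Algorithm Development

Since $\eta=\sigma^2/(\sigma^2+\beta\chi(\gamma^\circ))$, the algorithm can estimate $\eta$ from the variances of its own beliefs. Start from $z^{-1}=z^0=0$ and set
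$$
\begin{aligned}
\alpha_n&=\sigma^2/(\sigma^2+v_n),\\
z_t^{n+1}&=(1-\alpha_n)z_t^n+\alpha_n\theta_t,\\
z_{ts}^{n+1}&=(1-\alpha_n)z_{ts}^n+\psi\Big(\alpha_n\theta_{ts},\ z^n_t+(1-\alpha_{n-1})z_{st}^{n-1}+\sum_{i\ne s,t}z^n_{it}\Big).
\end{aligned}\tag{9}
$$
This is rule (1), with the reverse factor $m_{st}^{1-\alpha}$ taken from the previous round. Any limit of (9) is an exact fixed point of (1) with $\alpha=\lim\alpha_n$.

Put $w^n_{ts}=z^n_{ts}-(1-\alpha_{n-1})z_{ts}^{n-1}$. Then (9) becomes
$$w_{ts}^{n+1}=\psi(\alpha_n\theta_{ts},h_t^n-w^n_{st}),\qquad h_s^{n+1}=(1-\alpha_n)h_s^n+\alpha_n\theta_s+\sum_{t\ne s}w_{ts}^{n+1}.\tag{10}$$
Write $g=1/(\sigma^2+v)$ and change variables to
$$p^n=g_{n-1}\mu^{n-1},\qquad \zeta^n=h^n-p^n,\qquad E^n_{st}=w_{st}^n+S_{st}p_s^n\quad(s\neq t).$$
With $\xi=(p,\zeta)$ and $\Xi=(\xi,E)$, equation (10) is an autonomous iteration $\Xi^{n+1}=F(\Xi^n)$ from $\Xi^0=0$.

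We will compare $F$ with the map
$$\Psi(p,\zeta)=\big(g\mu,\ gH^T(y-H\mu)+gv\zeta\big),\qquad h=p+\zeta .$$
Mark the iterates of $\Psi$ from zero with bars. They satisfy $\bar\zeta^n=H^T\bar r^n$, where $\bar r^0=0$ and
$$\bar r^{n+1}=\bar g_n(y-H\bar\mu^n+\bar v_n\bar r^n),\qquad \bar h^{n+1}=\bar g_n\bar\mu^n+H^T\bar r^{n+1}.\tag{11}$$
This is the AMP detector of [9], [11].

### B. Remarks on the Schedule

In α-BP one parameter sets both the damping and the size of the reaction term. Recursion (11) requires the same value $\sigma^2g$ for both, which is why one parameter suffices. The lag plays the role of Bolthausen's time index in the TAP iteration [17]. It has no effect when $\alpha=1$. Each round costs $O(N^2)$ operations, as for BP.

## V. Convergence and Optimality of Self-Tuned α-BP

Let $\gamma_0=0$ and $\gamma_{n+1}=1/(\sigma^2+\beta\chi(\gamma_n))$. This sequence increases to the smallest solution $\gamma_*$ of (3). Put
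$$\eta_*=\sigma^2\gamma_*,\qquad \rho=\beta\gamma_*^2\,\mathbb E_{\gamma_*}D^2,\qquad \lambda=\beta\gamma_*^2\,\mathbb E_{\gamma_*}[4D^2-2D].$$

**Theorem 2.** *Suppose $\rho<1$. There are $C$ and $\vartheta<1$ such that w.h.p. iteration (9) converges to a fixed point $z^\infty$ of (1), and*
$$\|z^n-z^\infty\|+\|h^n-h^\infty\|\le C\sqrt N\,\vartheta^n\qquad\text{for all }n\ge0 .$$
*As $N\to\infty$, the limiting parameter $\alpha_\infty$ tends to $\eta_*$, and the empirical law of $(x_s,h_s^\infty)$ tends to the law of $(\mathsf x,\gamma_*\mathsf x+\sqrt{\gamma_*}\,\mathsf n)$.*

The proof uses four lemmas. The first also shows that the hypothesis is mild.

### A. Scalar Inequalities

**Lemma 3.** *(a) For each $\beta$, we have $\rho<1$ for all but finitely many $\sigma$. If $\beta\le4/3$, then for every $\sigma$ equation (3) has one solution and $\rho<1$.*

*(b) If $\rho<1$, then $0<\lambda<1$.*

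*Proof.* For even $f$,
$$\mathbb E_\gamma f(\mathsf h)=e^{-\gamma/2}\,\mathbb E[f(\sqrt\gamma\mathsf n)\cosh(\sqrt\gamma\mathsf n)].$$
Let $\varphi(\gamma)=\mathbb E\operatorname{sech}(\sqrt\gamma\mathsf n)$. Since $\operatorname{sech}''=\operatorname{sech}-2\operatorname{sech}^3$,
$$\chi=e^{-\gamma/2}\varphi,\qquad \mathbb E_\gamma D^2=e^{-\gamma/2}\,\mathbb E\operatorname{sech}^3(\sqrt\gamma\mathsf n)=e^{-\gamma/2}(\varphi/2-\varphi')=-\chi'.\tag{12}$$

(a) Equation (3) reads $\sigma^2=1/\gamma-\beta\chi(\gamma)$. The right side has derivative $-(1-\beta\gamma^2\mathbb E_\gamma D^2)/\gamma^2$, so $\rho\le1$ at the smallest solution. From $\int\operatorname{sech}^3=\pi/2$ we get
$$\gamma^2\mathbb E_\gamma D^2\le\sqrt{\pi/8}\,\gamma^{3/2}e^{-\gamma/2}\le\sqrt{\pi/8}\,(3/e)^{3/2}<3/4 .$$
This proves the claim for $\beta\le4/3$. In general, $\beta\gamma^2\mathbb E_\gamma D^2$ is analytic on $(0,\infty)$ and tends to zero at both ends. It therefore equals one at finitely many $\gamma$, and each of them solves (3) for at most one $\sigma$.

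(b) Let $\nu(\gamma)=-\gamma\varphi'/\varphi$. By (12) and $\beta\gamma_*\chi(\gamma_*)=1-\eta_*$,
$$\rho=(1-\eta_*)\big(\gamma_*/2+\nu(\gamma_*)\big),\qquad \lambda=4(1-\eta_*)\nu(\gamma_*).$$
The Fourier transform of sech gives
$$\varphi(\gamma)=\frac12\int\operatorname{sech}(\pi\omega/2)e^{-\gamma\omega^2/2}d\omega=\sqrt{\frac{\pi}{2\gamma}}\ \varphi\Big(\frac{\pi^2}{4\gamma}\Big).$$
The first equality shows that $\varphi$ is strictly decreasing and log-convex. Thus $\nu>0$ and $\nu/\gamma$ is nonincreasing. Differentiating the second gives $\nu(\pi/2)=1/4$.

If $\gamma_*\ge\pi/2$, then $\nu(\gamma_*)\le\gamma_*/(2\pi)<\gamma_*/6$, so $\lambda<\rho$.

For the other case, note that $2\nu$ is the mean of $u\tanh u$ under the density proportional to $\operatorname{sech}(u)e^{-u^2/2\gamma}$. The law of $|u|$ increases stochastically with $\gamma$, so $\nu$ is increasing. If $\gamma_*\le\pi/2$, then $\nu(\gamma_*)\le1/4$ and $\lambda\le1-\eta_*<1$. ∎

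### B. The First Iterations

We need state evolution [10], [17] in a form that retains the Gaussian structure of $H$. Below, $\delta_k$ denotes a deterministic sequence tending to zero, and $P_U^\perp=I-UU^T$.

**Lemma 4.** *Fix $k$. On an enlarged probability space there are a σ-field $\mathcal F$, matrices $U,A\in\mathbb R^{M\times k}$ and $W,B\in\mathbb R^{N\times k}$, and a copy $\tilde H$ of $H$ independent of $\mathcal F$, such that*
$$H=H_0+P_U^\perp\tilde HP_W^\perp,\qquad \|H_0-AW^T-UB^T\|=o(1).$$
*The matrices $H_0,U,W,A,B$, the vectors $x,e$ and the iterates (11) up to time $k$ are $\mathcal F$-measurable. Moreover:*

*(a) $U$ and $W$ have orthonormal columns. For $1\le n\le k$, their ranges contain $\bar r^n$ and $x-\bar\mu^{n-1}$, respectively. The entries of $A,B$ are i.i.d. $\mathsf N(0,1/M)$ and independent of $(x,e)$.*

*(b) For $1\le n\le k$ we have $\|\bar r^n\|^2/M\to\gamma_n$ and, up to $o(\sqrt N)$,*
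$$\bar r^n=\gamma_n\big(\sigma e+AW^T(x-\bar\mu^{n-1})\big),\qquad \bar h^n=\gamma_nx+BU^T\bar r^n.$$

*(c) Let $f(\mathsf x,\mathsf h)$ be bounded with bounded derivatives in $\mathsf h$. Put $f_s=f(x_s,\bar h_s^n)$ and $c_n=U^T\bar r^n/\sqrt M$. Up to $o(1)$,*
$$\frac1N\sum_sf_s=\mathbb E_{\gamma_n}f,\qquad \frac{B^Tf}{\sqrt M}=\beta\,\mathbb E_{\gamma_n}[f']\,c_n,$$
$$B^T\operatorname{diag}(f)B=\beta\,\mathbb E_{\gamma_n}[f]\,I+\beta\,\mathbb E_{\gamma_n}[f'']\,c_nc_n^T .$$
*Also, w.h.p. $\|B^T\operatorname{diag}(a)B\|\le C\|a\|/\sqrt N$ for all $a\in\mathbb R^N$, with $C$ independent of $k$.*

*(d) $|\gamma_k-\gamma_*|+\big(\|\bar\xi^{k+1}-\bar\xi^k\|+\|\bar\mu^k-\bar\mu^{k-1}\|\big)/\sqrt N\le\delta_k+o(1)$.*

To compare $F$ with $\Psi$, define a convex set and a norm by
$$\Omega=\{\Xi:\ |p_s|\le\sigma^{-2},\ |E_{st}|\le2\sigma^{-4}S_{st}^2\},\qquad \|\Xi\|=\|\xi\|+N^{1/6}\|E\|_F .$$

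**Lemma 5.** *W.h.p. $F(\Omega)\subset\Omega$. For fixed $k$, uniformly on $\Omega$,*
$$\|F(\Xi)-(\Psi(\xi),0)\|=o(\sqrt N),\qquad \|dF-d\Psi\oplus0\|\le C\|D-\bar D^k\|_F/\sqrt N+o(1).$$

*Proof.* Since $\alpha\theta_{ts}=-gS_{ts}$, expansion (2) gives
$$E_{ts}^{\rm new}=-gS_{ts}^2D_tp_s+Q_{ts},\qquad |Q_{ts}|\le C|S_{ts}|^3,$$
$$|dQ_{ts}|\le C|S_{ts}|^3(|dg|+|dh_t|+|dp_s|)+C|S_{ts}||dE_{st}| .$$
Also $|dg|\le C\|dh\|/\sqrt N$. Lemma 1 now gives the invariance of $\Omega$, together with
$$\|E^{\rm new}\|_F\le C,\qquad \|dE^{\rm new}\|_F\le CN^{-1/3}(\|d\xi\|+\|dE\|_F).$$

The $p$-components of $F$ and $\Psi$ agree. Their $\zeta$-components differ by
$$R_s=g(S_{ss}-1)\mu_s-gp_s(\Gamma D)_s+\sum_{t\ne s}Q_{ts}.$$
The off-diagonal matrix $(|S_{ts}|^3)$ has row and column sums $O(N^{-1/3})$. Hence $\|R\|=o(\sqrt N)$ and
$$\|dR\|\le\big(C\|\Gamma D\|_\infty+o(1)\big)\|d\xi\|+C\|dE\|_F .$$
The rows of $\Gamma$ have norm at most $C/\sqrt N$. So it remains to prove $\|\Gamma\bar D^k\|_\infty=o(1)$.

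Run (11) with the same $x,e$, but with column $H_s$ set to zero in both $H$ and $y$. Mark this run by $(s)$. On the event of Lemma 1, induction gives, for all $s$,
$$\|\bar r^n-\bar r^{n,(s)}\|+\|\bar\mu^n-\bar\mu^{n,(s)}\|\le C_n .$$
Indeed, the missing column changes $H(x-\bar\mu^n)$ by $O(1)$. Coordinate $s$ changes $\bar\mu^{n+1}$ by at most 2. The scalars $\bar v_n,\bar g_n$ change by $O_n(N^{-1/2})$, and they multiply vectors of norm $O_n(\sqrt N)$.

We may therefore replace $\bar D^k$ by $\bar D^{k,(s)}$ in $(\Gamma\bar D^k)_s$. The sum $\sum_{t\ne s}S_{st}^2\bar D_t^{k,(s)}$ is a quadratic form in $H_s$, whose matrix is independent of $H_s$ and has bounded norm. It is within $N^{-1/4}$ of $M^{-1}\sum_{t\ne s}S_{tt}\bar D_t^{k,(s)}$, except with probability $2e^{-c\sqrt N}$. A union bound over $s$ finishes the proof. ∎

### C. Stability

In this subsection $\gamma=\gamma_*$ and $\mathbb E=\mathbb E_{\gamma_*}$. Given $k$, put
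$$\hat m=\bar\mu^k/\sqrt M,\qquad \hat d=(x-\bar\mu^k)/\sqrt M,\qquad \hat r=\bar r^k/\sqrt M .$$
For a diagonal matrix $D$, define the linear map
$$T(D)(\dot p,\dot\zeta)=\big(\gamma u+t\hat m,\ -\gamma H^THu+(1-\eta_*)\dot\zeta\big),$$
where $u=D(\dot p+\dot\zeta)$ and $t=2\gamma^2\hat m^Tu$.

This map approximates $d\Psi$. Indeed, $d\mu=D\,dh$ and $dg=2g^2\mu^Td\mu/M$. Since $gv=1-\sigma^2g$, the differential of $\Psi$ is
$$\big(g\,d\mu+\mu\,dg,\ \ -gH^TH\,d\mu+gv\,d\zeta+(\zeta^{\rm new}-\zeta)\,dg/g\big).\tag{13}$$
By Lemma 4(d), for $\varepsilon\le1$ and $\|\xi-\bar\xi^k\|\le\varepsilon\sqrt N$,
$$\|d\Psi(\xi)-T(D(\xi))\|\le C(\varepsilon+\delta_k)+o(1).\tag{14}$$

A single $T(D)$ need not be a contraction, so we consider products. Conditioning on an AMP trajectory to study its neighborhood follows [18]. Freeness was used heuristically for such Jacobians in [19].

**Lemma 6.** *Suppose $\rho<1$. There are $L$ and $\varepsilon>0$ such that, for every large enough fixed $k$, w.h.p.*
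$$\|T(D_{L-1})\cdots T(D_0)\|\le1/4$$
*simultaneously for all diagonal matrices $0\le D_j\le I$ with $\|D_j-\bar D^k\|_F\le\varepsilon\sqrt N$.*

*Proof. Step 1: the free model.* We use the following theorem [20, Section 4.2]. Take a fixed self-adjoint polynomial in a GOE matrix and deterministic matrices of bounded norm. Replace the GOE matrix by a semicircular element free from the deterministic matrices. For any $\delta>0$, almost surely in all large dimensions, the original spectrum lies in the δ-neighborhood of the spectrum after this replacement.

To realize the semicircular element [21], let $\mathcal E$ be the space of square matrices of size $M+N$, with the inner product given by the normalized trace $\operatorname{tr}$. On $\bigoplus_{j\ge1}\mathcal E^{\otimes j}$, let matrices multiply the first factor from the left, and put $\ell_0f=I\otimes f$. Then $\ell_0^*a\ell_0=\operatorname{tr}(a)$. In the vector state of $I\in\mathcal E$, the operator $\ell_0+\ell_0^*$ is semicircular and free from the matrices.

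The matrix $\tilde H$ is a rescaled off-diagonal block of a GOE matrix. Its free counterpart is therefore $\ell+\ell'^*$, where for some Hilbert space $\mathcal K$,
$$\ell:\mathbb C^N\otimes\mathcal K\to\mathbb C^M\otimes\mathcal K,\qquad \ell':\mathbb C^M\otimes\mathcal K\to\mathbb C^N\otimes\mathcal K,$$
$$\ell^*a\ell=M^{-1}\operatorname{Tr}(a)I,\qquad \ell'^*a\ell'=M^{-1}\operatorname{Tr}(a)I.\tag{15}$$
Matrices and vectors act on the first tensor factor. Thus quantities such as $\hat m^Tu$ now take values in $\mathcal K$.

In Steps 2 and 3 we replace $H$ by $\hat H=H_0+P_U^\perp(\ell+\ell'^*)P_W^\perp$ in the definition of $T$.

*Step 2: approximate identities.* By (15), $\|a\ell\|=\|a\|_F/\sqrt M$, and likewise for $\ell'$. This is $o(1)$ when $a$ has bounded rank and norm. Hence
$$\hat H=G+G'^*+o(1),\qquad G=AW^T+\ell P_W^\perp,\quad G'=BU^T+\ell'P_U^\perp .$$

Put $v_*=\beta\,\mathbb ED$, $q=\beta\,\mathbb ED^2$, $b=\beta\,\mathbb ED''$ and $\delta=\varepsilon+\delta_k+o(1)$. Let $0\le D\le I$ be diagonal with $\|D-\bar D^k\|_F\le2\varepsilon\sqrt N$. Lemma 4 and (15) give, up to $O(\delta)$ in norm,
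$$
\begin{gathered}
G^*G=I,\qquad G'^*DG'=v_*I+b\,\hat r\hat r^T,\qquad G'^*D^2G'=qI+\beta\,\mathbb E[(D^2)'']\,\hat r\hat r^T,\\
G^*\hat r=\gamma\hat d,\qquad G'^*D\hat d=-q\hat r,\qquad G'^*D\hat m=-\tfrac b2\hat r,\\
\hat r^T\hat r=\gamma,\qquad \hat d^TD\hat d=q,\qquad \hat d^TD\hat m=0,\qquad \hat m^TD\hat m=\tfrac b4+\tfrac q2 .
\end{gathered}\tag{16}
$$
The scalar expectations are evaluated using $\mathbb E[\mathsf x\mid\mathsf h]=\mu$, $D'=-2\mu D$ and $D''=4\mu^2D-2D^2$.

Let $K=GDG'$, and let $\Pi$ project onto the orthogonal complement of $\hat r$. Since $\rho=\gamma^2q$, (16) gives, up to $O(\delta)$,
$$-\gamma K^*\hat r=\rho\hat r,\qquad \|\gamma K\Pi\|=\|\gamma\Pi K^*\|\le\sqrt\rho .\tag{17}$$

*Step 3: a triangular system.* Apply $T(D_0),T(D_1),\dots$ to a unit vector $(\dot p_0,\dot\zeta_0)$. Write $\dot h_j=\dot p_j+\dot\zeta_j$, $u_j=D_j\dot h_j$ and $t_j=2\gamma^2\hat m^Tu_j$. Define
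$$\dot r_0=0,\qquad \dot r_{j+1}=\gamma(v_*\dot r_j-\hat Hu_j),\qquad a_j=G'^*u_j-v_*\dot r_j,\qquad f_j=(1-\eta_*)^{j+1}\dot\zeta_0 .$$
Since $\gamma v_*=1-\eta_*$, we have $\dot\zeta_{j+1}=\hat H^*\dot r_{j+1}+f_j$.

The remaining relations in this step hold up to errors $C_L\delta$, where $C_L$ depends on $L$ but not on $k$ or $\varepsilon$. Put $\Delta_j=\hat r^T\dot r_{j+1}-t_j/2$ and $K_j=GD_jG'$. By (16),
$$
\begin{aligned}
\dot r_{j+1}&=-\gamma Gu_j-\gamma a_j,\\
\dot h_{j+1}&=G'\dot r_{j+1}-\gamma G^*a_j+t_j\hat m+f_j,\\
a_{j+1}&=-\gamma K_{j+1}^*a_j+b\Delta_j\hat r+G'^*D_{j+1}f_j .
\end{aligned}\tag{18}
$$
The third line and (17) give
$$\|\Pi a_{j+1}\|\le\sqrt\rho\,\|\Pi a_j\|+C\|f_j\| .$$

Let $P_j=\hat r^Ta_j$ and $Y_j=\hat d^Tu_j$. Write $O_j$ for any term of norm at most $C(\|\Pi a_j\|+\|f_j\|)$. The first two lines of (18) give
$$\hat r^T\dot r_{j+1}=-\gamma^2Y_j-\gamma P_j,\qquad \dot h_{j+1}=G'\dot r_{j+1}-\gamma P_j\hat d+t_j\hat m+O_j .$$
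Multiply the last equation by $\hat d^TD_{j+1}$ and by $2\gamma^2\hat m^TD_{j+1}$. Multiply the third line of (18) by $\hat r^T$. Using (16) and (17), we obtain
$$
\begin{aligned}
Y_{j+1}&=\rho Y_j+O_j,\\
t_{j+1}&=\rho t_j-\gamma^2b\Delta_j+O_j,\\
P_{j+1}&=\rho P_j+\gamma b\Delta_j+O_j .
\end{aligned}
$$
Since $\Delta_j=-\gamma^2Y_j-\gamma P_j-t_j/2$ and $\rho-\gamma^2b/2=\lambda$, these combine to
$$\Delta_{j+1}=\lambda\Delta_j+O_j .$$
This is the mode that leaves the Nishimori line, studied for AMP in [23]. Finally, (17) and (18) give
$$\|\dot r_{j+2}\|\le\sqrt\rho\,\|\dot r_{j+1}\|+C\big(\|\Delta_j\|+\|t_j\|+\|a_j\|+\|a_{j+1}\|+\|f_j\|\big).$$

In the order $f,\Pi a,\Delta,t,P,\dot r$, this system is triangular. Its diagonal rates are $1-\eta_*,\sqrt\rho,\lambda,\rho,\rho,\sqrt\rho$, all below one by Lemma 3. These variables control $\dot h$ through (18), and hence also $\dot p$ and $\dot\zeta$. So the free product has norm at most $C\vartheta_0^L+C_L\delta$ for some $\vartheta_0<1$.

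Choose $L$ large, then $\varepsilon$ small and $k$ large, so that this bound is at most $1/32$ w.h.p.

*Step 4: uniformity.* Condition on $\mathcal F$ and fix a tuple $(D_j)$ as in Step 2. Apply the theorem of Step 1 to $Q^*Q$, for each of the four blocks $Q$ of the product. The norm $\Phi(\tilde H)$ of the actual product is then at most $1/8$ with probability tending to one. This is uniform over the conditioned data and the tuple, because the theorem allows any bounded sequence of deterministic matrices.

On the set $\{\|\tilde H\|\le2+\sqrt\beta\}$, the function $\Phi$ is $C_L$-Lipschitz in Frobenius norm. Extend it to all matrices with the same Lipschitz constant. The extension has median at most $1/8$. By Gaussian concentration, it exceeds $3/16$ with probability at most $e^{-c_LN}$, where $c_L$ does not depend on $k$ or $\varepsilon$.

Now let $\|D-\bar D^k\|_F\le\varepsilon\sqrt N$. At most $\varepsilon N$ entries of $D$ differ from those of $\bar D^k$ by more than $\sqrt\varepsilon$. Round these to a grid of mesh $\sqrt\varepsilon$ in $[0,1]$, and replace the other entries by those of $\bar D^k$. The result is within $\sqrt\varepsilon$ of $D$ in operator norm, and Step 2 applies to it.

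There are at most $\exp(CL\varepsilon\log(1/\varepsilon)N)$ rounded tuples. For small $\varepsilon$, a union bound covers all of them. Rounding changes the product by at most $C_L\sqrt\varepsilon\le1/16$. ∎

### D. Proof of Theorem 2

By (13), $\Psi$ is Lipschitz on balls of radius $O(\sqrt N)$, uniformly in $N$. Lemma 5 then gives
$$\|\Xi^n-(\bar\xi^n,0)\|=o(\sqrt N)\qquad\text{for each fixed }n.\tag{19}$$

Take $L$ and $\varepsilon$ from Lemma 6, and let
$$\mathcal B=\{\Xi\in\Omega:\|\Xi-\Xi^k\|\le\varepsilon\sqrt N/2\}.$$
On $\mathcal B$ we have $\|D-\bar D^k\|_F\le\varepsilon\sqrt N$. Lemma 5 and (14) give
$$\|dF-T(D)\oplus0\|\le C(\varepsilon+\delta_k)+o(1).$$
Decrease $\varepsilon$ and take $k$ large. Then w.h.p. $\|dF\|\le\Lambda$ on $\mathcal B$, for some $\Lambda\ge1$ independent of $k$. Moreover, every product of $L$ such differentials has norm at most $1/2$.

Each increment $\Xi^{n+1}-\Xi^n$ is the previous increment multiplied by an average of $dF$ over a segment. A product of averages is an average of products, and $\mathcal B$ is convex. So, as long as $\Xi^k,\dots,\Xi^{k+j}\in\mathcal B$,
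$$\|\Xi^{k+j+1}-\Xi^{k+j}\|\le\Lambda^L2^{-\lfloor j/L\rfloor}(\delta_k+o(1))\sqrt N .$$
Fix $k$ so large that $2L\Lambda^L\delta_k<\varepsilon/4$. By induction the iterates never leave $\mathcal B$, and $\|\Xi^n-\Xi^\infty\|\le C\sqrt N\,2^{-n/L}$.

The same bound holds for $h^n$, $w^n$ and $\sqrt N\alpha_n$. We have $z^{n+1}_{ts}=(1-\alpha_n)z_{ts}^n+w_{ts}^{n+1}$ and $\sigma^2/(\sigma^2+N/M)\le\alpha_n\le1$. Hence $z_{ts}^n\to w_{ts}^\infty/\alpha_\infty$ and $z^n_t\to\theta_t$, with the stated bound for some $\vartheta<1$. The limit solves (1).

The statements about $\alpha_\infty$ and the empirical law follow from (19) and Lemma 4(c), by letting first $N$ and then $n$ tend to infinity. ∎

### E. Optimality

**Corollary 1.** *Suppose that $\rho<1$ and that $\gamma_*$ is the unique minimizer of $i$. Both conditions hold for every $\sigma>0$ when $\beta\le4/3$. Then the limit of (9) satisfies*
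$$\alpha_\infty\to\eta,\qquad \|\mu^\infty-\mu^{\rm post}\|^2/N\to0 .$$
*The symbol error rate of $\operatorname{sign}(h^\infty)$ tends to $\mathbb P(\mathsf n>\sqrt\eta/\sigma)$. No detector has a smaller asymptotic expected symbol error rate.*

*Proof.* The claim for $\beta\le4/3$ follows from Lemma 3(a), since $i$ tends to infinity at both ends of $(0,\infty)$.

Set $\mu^\infty=0$ when (9) does not converge. Then $\mu^\infty$ is a bounded function of $(y,H)$, so
$$\mathbb E\|\mu^\infty-\mu^{\rm post}\|^2=\mathbb E\|x-\mu^\infty\|^2-\mathbb E\|x-\mu^{\rm post}\|^2 .$$
Both terms on the right equal $N\chi(\gamma_*)+o(N)$, by Theorem 2 and Lemma 2.

The error rate follows from the limiting empirical law. Every detector has expected error rate at least $(2N)^{-1}\sum_s\mathbb E(1-|\mu_s^{\rm post}|)$. This tends to $\frac12\mathbb E_{\gamma_*}(1-|\mu|)=\mathbb P(\mathsf n>\sqrt{\gamma_*})$. ∎

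**Remark 2.** By (19), $\alpha_n\to\sigma^2\gamma_{n+1}$ for each fixed $n$. So the schedule anneals α upward, from $\sigma^2/(\sigma^2+\beta)$ to $\eta_*$. Theorem 1(b) is uniform in α. It therefore shows that any convergent schedule ending in a compact set of nonzero values must end at $\eta+o(1)$ if its marginals are to be asymptotically exact.

## VI. Conclusion

On the pairwise graph of a large MIMO channel, α scales the reaction term of BP, and its correct value is the multiuser efficiency. For loads up to $4/3$, a feedback rule finds this value and makes α-BP convergent and Bayes-optimal at every noise level.

Two questions remain open. We have proved convergence for schedule (9), but not for the synchronous iteration with constant $\alpha=\eta$. Also, Theorem 1 separates BP from the optimum in its marginals, and does not establish a strict gap in symbol error rate.

## Appendix

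### A. Proof of Lemma 1

The first three displayed bounds are standard Gaussian estimates. Given column $s$, the entries $S_{st}$ with $t\ne s$ are i.i.d. $\mathsf N(0,S_{ss}/M)$. A fourth-moment bound for the centered sum shows that the last estimate fails for a given $s$ with probability $O(N^{-2})$.

For $s\ne s'$, condition on columns $s$ and $s'$. The terms $\Gamma_{st}\Gamma_{ts'}$ with $t\ne s,s'$ are then i.i.d., with conditional mean
$$M^{-2}\big[(S_{ss}-1)(S_{s's'}-1)+2S_{ss'}^2\big].$$
This mean is $O(N^{-3})$ in $L^2$. Each term, including those with $t\in\{s,s'\}$, is $O(N^{-2})$ in $L^2$. Hence $\mathbb E(\Gamma^2)_{ss'}^2=O(N^{-3})$. Also $\mathbb E(\Gamma^2)_{ss}^2=O(N^{-2})$. Therefore $\mathbb E\|\Gamma\|^4\le\mathbb E\operatorname{Tr}\Gamma^4=O(1/N)$. ∎

### B. Proof of Lemma 2

Write $\langle\cdot\rangle$ for the posterior average, and put $q^\circ=1-\chi(\gamma^\circ)$. Given $(y,H)$, the signal $x$ is itself a posterior sample.

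*The sign of the overlap.* Suppose that $\mathbb P(x^Tx'<0)\ge\delta>0$ along a subsequence. Draw two groups of $n$ posterior samples. By Jensen's inequality, all $n^2$ overlaps between the groups are negative with probability at least $\delta^{n^2}$. On this event, (4) shows that the sum $X$ of all the samples satisfies
$$\|X\|^2/N\le2n+2n(n-1)q^\circ-2n^2q^\circ+o(1)\le2n+o(1).$$
But $x^TH^Ty/N\to1$, so $X^TH^Ty/N\to2n$, while $\|H^Ty\|\le C\sqrt N$. For large $n$ this contradicts the Cauchy–Schwarz inequality. Thus $x^Tx'/N\to q^\circ$, which gives the first claim.

*Gaussian projections.* Let $\langle\cdot\rangle_0$ be a random measure on vectors $a$, independent of $G\sim\mathsf N(0,I/M)$. Suppose that two samples satisfy $\|a\|^2/M\to\tau_0$ and $a^Ta'/M\to\tau_0-\tau$. Suppose also that each exponential moment of $\|a\|^2/M$ is bounded for large $M$. Integrating over $G$ in the first two moments gives, for each real $t$,
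$$\big\langle e^{tG^T(a-\langle a\rangle_0)}\big\rangle_0\to e^{\tau t^2/2}\quad\text{in }L^2 .$$
So under $\langle\cdot\rangle_0$, the projection $G^Ta$ is asymptotically normal with variance $\tau$. This holds for continuous test functions of at most exponential growth. The same calculation shows that two independent copies of $G$ give asymptotically independent projections.

*Removing two rows.* Let $\langle\cdot\rangle_0$ be the posterior without rows 1 and 2, and let $\mu_0$ be its mean. Put $r=y-Hx'$. Apply the preceding fact with $a=x'$ and $\tau=\beta\chi(\gamma^\circ)$. Under $\langle\cdot\rangle_0$, the coordinates $r_1,r_2$ are asymptotically independent normals with variance $\tau$ and means
$$c_i=\sigma e_i+(H(x-\mu_0))_i .$$
Restoring the rows multiplies the density by $e^{-(r_1^2+r_2^2)/2\sigma^2}$. Since $\sigma^2/(\sigma^2+\tau)=\eta$,
$$\langle r_1\rangle=\eta c_1+o(1),\qquad \langle r_1r_2\rangle=\eta^2c_1c_2+o(1).$$

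The vector $r$ has the same unconditional law as $\sigma e$, which gives uniform integrability. Hence $\mathbb E[\sigma e_1\langle r_1\rangle]\to\eta\sigma^2$ and $\mathbb E[\sigma^2e_1e_2\langle r_1r_2\rangle]\to\eta^2\sigma^4$. By symmetry of the rows, the residuals of two posterior samples satisfy
$$\|r\|^2/M\to\sigma^2,\qquad r^Tr'/M\to\eta\sigma^2.\tag{20}$$

*Removing one column.* Now let $\langle\cdot\rangle_0$ be the posterior of the system without column $H_s$, whose observation is $y-H_sx_s$. It is independent of $H_s$. With $r$ denoting its residual, the local field at $s$ is
$$\mathcal L=\theta_s+\sum_{t\ne s}\theta_{st}x_t'=\sigma^{-2}(S_{ss}x_s+H_s^Tr).$$
By (20), under $\langle\cdot\rangle_0$ this field is asymptotically normal with variance $\kappa$ and a tight mean $\mathcal L_0$.

The full posterior is obtained by weighting with $e^{(x_s'-x_s)\mathcal L}$. Put $a=\mathcal L_0-\kappa x_s$. Gaussian integration gives
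$$\mu_s^{\rm post}=\tanh a+o(1),\qquad (\theta+J\mu^{\rm post})_s=\langle\mathcal L\rangle=a+\kappa\mu^{\rm post}_s+o(1).$$
Thus $\mu_s^{\rm post}-\tanh h_s^\circ\to0$. Boundedness and symmetry in $s$ give the second claim. ∎

### C. Proof of Lemma 4

We use the conditioning argument of [10], [17]. Recursion (11) alternately applies $H$ to $x-\bar\mu^{n-1}$ and $H^T$ to $\bar r^n$. Orthonormalize these vectors as they appear, to form the columns of $W$ and $U$. If a vector lies in the span of its predecessors, take any new orthogonal unit vector.

Given the past, the unrevealed part of $H$ is a Gaussian matrix compressed to the complements of the columns built so far. Its product with the next column is a fresh $\mathsf N(0,I/M)$ vector with at most $k$ directions removed. Restoring these directions with independent Gaussians changes it by $o(1)$, and gives the next column of $A$ or $B$. This proves the decomposition and (a).

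At a given time $n$, (b) implies (c). The rows of $\sqrt MB$ are standard Gaussian vectors in $\mathbb R^k$. Apply Gaussian integration by parts and the law of large numbers, which holds uniformly over bounded $c_n$. The last bound in (c) follows from the Cauchy–Schwarz inequality and
$$\sup_{\|c\|=1}\frac1N\sum_s(\sqrt MBc)_s^4\to3 .$$
That bound also absorbs the $o(\sqrt N)$ error in $\bar h^n$.

We prove (b) by induction, starting from $\bar h^0=0$ and $\bar r^0=0$. By (c) at time $n$,
$$\bar v_n\to\beta\chi(\gamma_n),\qquad UB^T(x-\bar\mu^n)=-\bar v_n\bar r^n+o(\sqrt N).$$
This cancels the last term in the first equation of (11), and gives the formula for $\bar r^{n+1}$. Consequently
$$\|\bar r^{n+1}\|^2/M\to\gamma_{n+1}^2(\sigma^2+\beta\chi(\gamma_n))=\gamma_{n+1}.$$
Also $WA^T\bar r^{n+1}=\gamma_{n+1}(x-\bar\mu^n)+o(\sqrt N)$, which gives the formula for $\bar h^{n+1}$.

For (d), we show that $(\bar r^{n+1})^T\bar r^n/M\to\gamma_n$ for every $n$. This is trivial for $n=0$. If it holds for $n$, then in the limiting joint law $\mathsf h_n$ equals $(\gamma_n/\gamma_{n+1})\mathsf h_{n+1}$ plus independent noise. Hence $\mathbb E[\mathsf x\mid\mathsf h_n,\mathsf h_{n+1}]=\tanh\mathsf h_{n+1}$, and (b) gives
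$$(\bar r^{n+2})^T\bar r^{n+1}/M\to\gamma_{n+2}\gamma_{n+1}\big(\sigma^2+\beta\chi(\gamma_{n+1})\big)=\gamma_{n+1}.$$
Therefore $\|\bar r^{n+1}-\bar r^n\|^2/M\to\gamma_{n+1}-\gamma_n$, which tends to zero with $n$. Together with (b), this proves (d). ∎
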